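# How dense can a trusting network be? Learning in the all-or-nothing public goods game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents on a network who play the all-or-nothing public goods game with their neighbors and learn by exponential moving average. Simulations of this model indicate that denser networks end in defection more often. We ask how dense a network of $N$ agents can be if it is still to end in universal contribution. We show that the largest possible edge density is $(\log^* N)^{-\Theta(1)}$, where $\log^*$ is the iterated logarithm. Thus every sufficiently large connected network of fixed positive density ends in defection with high probability. Yet any community of $n$ agents, even a clique, can be brought to permanent contribution by attaching $O(n\log^* n)$ ordinary agents. These agents host nested groups whose sizes grow like a tower. Dissolving a single level of these groups, which only removes edges, turns the outcome back to defection. The results hold for every learning rate and for a class of reward distributions that includes the one used in the simulations.

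**Keywords:** Multi-agent learning, Public goods, Trust, Metastability, Extremal graphs

## 1 Introduction

When a public good needs the contribution of every member of a group, each member holds a veto. The larger the group, the more trust it takes to make contributing worthwhile. Meylahn [1] modeled how such trust is learned on a network, and suggested that contribution on a large scale might be built out of small local interactions. In this paper we determine how far this can be taken.

### 1.1 Literature: Density and cooperation

In evolutionary models a high degree typically hinders cooperation [3]. Fotouhi et al. [4] show, for the donation game under weak selection, that networks hostile to cooperation can be made favorable to it by joining them through sparse structures. Glance and Huberman [5] study how a cooperating enclave can convert a hierarchical organization. More recently, auxiliary agents have been used to repair sequential social learning on a given network [6], and boundedly rational learning has been analyzed in network stag hunts built from pairwise games [7]. These works concern other dynamics than ours.

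Our proofs compare the probabilities of two rare transitions. This way of selecting an equilibrium is familiar from Kandori, Mailath and Rob [8], and Ellison [9] showed how much intermediate steps can matter in it.

### 1.2 Literature: Vetoes, and learning

Meylahn, den Boer and Mandjes [2] prove that exponential moving average learners who meet in pairs reach consensus. Meylahn [1] extends this to all-or-nothing games on connected networks. These results do not say which consensus is reached. The effect of density is examined in [1] by simulating 50 agents.

Weber [10] found experimentally that large groups can coordinate efficiently in a weakest-link game if they are grown slowly from small ones. Our construction borrows this idea. In our setting, however, nobody controls the order of play. The network is fixed, and large groups meet from the start.

### 1.3 Research gap and contributions

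To our knowledge it has not been asked which densities are compatible with eventual contribution in this model. We answer this up to the value of an exponent: the maximal density lies between constant multiples of $(\log^*N)^{-2}$ and $(\log^*N)^{-1/16}$.

We also identify an obstruction to contribution. It is a long range of group sizes that is missing from the experience of many agents in or next to a dense part of the network. As a consequence, deleting edges can change the outcome from almost certain contribution to almost certain defection.

## 2 The model

We recall the model of [1] and fix our conventions.

### 2.1 Game and agent actions

Let $G=(V,E)$ be a connected graph on $N$ agents. In each round a focal agent $v$ is drawn uniformly and independently, and its closed neighborhood $N[v]$ plays the game. We call $N[v]$ a *group*. The *degree* of the group, or of the game, is the degree $d$ of $v$.

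Defecting pays 1. Contributing pays a private random reward $\lambda$ if all players contribute, and 0 otherwise. Agent $i$ holds a belief $x_i\in[0,1]$ and contributes when $\lambda x_i^d\ge1$. The players therefore contribute independently with probabilities $F(x_i^d)$, where $F$ is the cdf of $1/\lambda$. We assume that, for some constants $2<m\le M$,

$$x^{1/m}\le F(x)\le x^{1/M}\qquad(0\le x\le1).\tag{1}$$

So groups of two or three favor contribution, and large groups favor defection. The simulations in [1] use $F(x)=x^{1/4}$.

### 2.2 Agent belief

Initial beliefs are independent and uniform on $[0,1]$. We call $y_i=1-x_i$ the *distrust* of agent $i$. If a fraction $o_i$ of the other players defect, then player $i$ updates to

$$y_i'=(1-\alpha)y_i+\alpha o_i,$$

where $\alpha\in(0,1)$ is fixed. Agents outside the group keep their beliefs. Note that the sum of $o_i$ over the group equals the number of defectors.

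Let $\mathcal C$ be the event that only finitely many defections ever occur, and $\mathcal D$ the event that only finitely many contributions occur. Almost surely, all beliefs tend to 1 on $\mathcal C$ and to 0 on $\mathcal D$.

### 2.3 Notation and scripts

Put $\tau_1=2$ and $\tau_{j+1}=2^{\tau_j}$. Throughout, $J=\log^*N$ is the least $j$ with $\tau_j\ge N$. Logarithms are otherwise natural. The positive constants $c,C$ depend only on $\alpha,m,M$ and may change from line to line. We always assume $N$ is sufficiently large.

A *script* prescribes some of the focal agents and some of the actions. The *cost* of a prescription is minus the logarithm of its conditional probability. Suppose the total cost is at most $\Gamma$ along every history that obeys the script. Then the script is obeyed with probability at least $e^{-\Gamma}$, by successive conditioning and, for infinite scripts, passage to the limit. We use three estimates.

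- **Contribution.** By (1), a contribution in a game of degree $d$ costs at most $dy_i/x_i$.
- **Defection.** A player contributes with probability at most $x_i^{d/M}\le e^{-dy_i/M}$. Hence if $dy_i\ge c$, a defection costs at most $Cx_i^{d/M}$.
- **Passes.** A *pass* over a set of $h$ agents makes each of them focal once, in any order. If focal agents are drawn uniformly from $q$ candidates, a pass has probability $h!/q^h$ and costs at most $h\log(eq/h)\le2\sqrt{hq}$.

## 3 Trust on dense networks

### 3.1 Main theoretical result

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $F$ satisfying (1). There is $c>0$ such that the following hold for all large $N$.*

*(a) Every graph $H$ with at most $cN/\log^*N$ vertices is an induced subgraph of a connected graph on $N$ vertices for which $\mathbb P(\mathcal C)\ge1-e^{-cN}$.*

*(b) Every connected graph with $N$ vertices and at least $N^2(\log^*N)^{-1/16}$ edges has $\mathbb P(\mathcal D)\ge1-e^{-\sqrt N}$.*

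Taking $H$ to be a clique gives the answer to our question.

**Corollary 2.** *Call a connected graph trusting if $\mathbb P(\mathcal C)\ge1/2$. The largest number $e^*(N)$ of edges in a trusting graph on $N$ vertices satisfies*

$$\frac{cN^2}{(\log^*N)^2}\le e^*(N)\le\frac{N^2}{(\log^*N)^{1/16}}.$$

*For large $n$, the smallest trusting graph containing a clique of size $n$ has between $cn(\log^*n)^{1/32}$ and $Cn\log^*n$ vertices.*

The proof also shows that the outcome is far from monotone in the edge set.

**Proposition 3.** *For all large $N$ there are connected graphs $G^-\subset G$ on the same $N$ vertices, differing in $O(N/\log^*N)$ edges, such that $\mathbb P(\mathcal C)\ge1-e^{-cN}$ on $G$ and $\mathbb P(\mathcal D)\ge1-e^{-\sqrt N}$ on $G^-$.*

Appendix A explains informally where the iterated logarithm comes from. In each proof we show that the process stays in a suitable set of states for long enough that one particular rare event occurs. The first lemma makes this precise.

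**Lemma 1 (Repeated attempts).** *Let $T\ge N^3$ and $k\geq1$ be integers, and let $\mathcal S$ be a set of states. Suppose that from every state in $\mathcal S$, with probability at least $p$, nobody defects after round $T$. Then*

$$1-\mathbb P(\mathcal C)\le\mathbb P\big(\boldsymbol x(2jT)\notin\mathcal S\text{ for some }0\le j<k\big)+e^{-pk}+ke^{-N^{3/2}}.$$

*The same holds with contribution and defection interchanged.*

*Proof.* Split time into blocks of $2T$ rounds. The probability that the first $k$ blocks all start in $\mathcal S$ and all have a defection in their second half is at most $(1-p)^k$. It remains to show that, from any state, the first defection occurs at a finite time later than $T$ with probability at most $e^{-N^{3/2}}$.

Let $n_i\sim\mathrm{Bin}(t,1/N)$ count how often $i$ is focal in the first $t$ rounds. If nobody has defected in these rounds, then $y_i\le(1-\alpha)^{n_i}$, and $i$ defects in the next round with probability at most $Ny_i$. If nobody has contributed, then $i$ contributes in the next round with probability at most $(1-\alpha)^{n_i/M}$. In either case the first exception occurs in round $t+1$ with probability at most $N^2e^{-ct/N}$. Summing over $t\ge N^3$ finishes the proof. ∎

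### 3.2 A dense network that ends in contribution

Let $\beta\in(0,1)$ be a small constant, to be chosen later, and put $n=\lfloor\beta N/J\rfloor$. The constants $c,C$ in Lemmas 2 and 3 do not depend on $\beta$. By adding isolated vertices we may assume that $H$ has exactly $n$ vertices. We add three kinds of agents.

**Hosts.** For $1\le j\le J$ let $\sigma_j=J\tau_j^2$. Order the vertices of $H$ and cut them into $h_j=\lceil n/\sigma_j\rceil$ consecutive *level-$j$ blocks* of size $\sigma_j$, the last possibly smaller. These partitions are nested, because $\sigma_j$ divides $\sigma_{j+1}$. Each block at each level gets its own new agent, its *host*. A host is joined to the members of its block. It is also joined to every host of another level whose block contains, or is contained in, its own.

**Feeders.** Each level-1 host is joined to $J$ new agents, its *feeders*. The feeders are made the leaves of a rooted binary tree of minimal height in which every internal vertex has two children.

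**The path.** At most $3n$ agents have been used. The remaining $R\ge N/2$ agents, labeled $1,\dots,R$, form a path. Agent 1 is joined to the root of the tree.

The resulting graph $G$ is connected and contains $H$ as an induced subgraph. A level-$j$ host has degree at most $3\sigma_j$, and a level-1 host has degree at most $6J$. For every $j$, each agent of $H$ and each host belongs to the group of some level-$j$ host. Put $L_0=\lceil\sqrt N\rceil$.

**Lemma 2 (The path stores trust).** *There are a constant $c_1>0$ and a set of states $\mathcal S$ with the following properties.*

*(i) With probability at least $1-e^{-c_1N}$ the process stays in $\mathcal S$ for the first $e^{c_1N}$ rounds.*

*(ii) From any state in $\mathcal S$, with probability at least $1/2$, a state with $\sum_{i=L_0}^Ry_i\le1/2$ is reached within $N^4$ rounds.*

*Proof.* Let $\gamma=2/m<1$, $q(y)=y(1-y)$, $\kappa=\alpha(1-\gamma)/2$ and $\phi(y)=y-\kappa q(y)$. Then $0\le\phi(y)\le y$, $\phi(1)=1$, and $\phi$ is 2-Lipschitz.

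Consider a game with focal agent $v\in\{2,\dots,R\}$. It has two or three players, all on the path. The probability $g_i$ that player $i$ defects satisfies

$$1-g_i\ge(1-y_i)^\gamma\ge1-y_i+(1-\gamma)q(y_i),$$

by (1) and Bernoulli's inequality. With sums over $N[v]$, define

$$\Gamma_v=\sum_i(y_i-g_i)\ge(1-\gamma)\sum_iq(y_i),\qquad \Pi_v=\sum_{i\ne j}y_i(1-y_j),\qquad A_v=\Gamma_v+\Pi_v.$$

We have $\mathbb E\sum_i\Delta y_i=-\alpha\Gamma_v$. Also $q(y_i')\ge\alpha(1-\alpha)y_i(1-o_i)$, so $\mathbb E\sum_iq(y_i')\ge\alpha(1-\alpha)\Pi_v/2$. Finally, $|o_i-y_i|\le o_i(1-y_i)+(1-o_i)y_i$ gives $\mathbb E\sum_i|\Delta y_i|\le2\Pi_v+3\Gamma_v$. Hence

$$\mathbb E\sum_i\Delta\phi(y_i)\le-cA_v,\qquad\mathbb E\sum_i|\Delta\phi(y_i)|\le6A_v.\tag{2}$$

For an integer $L$ and a small constant $\epsilon>0$, put

$$\mu_i=\min\{1,e^{\epsilon(i-L)}\},\qquad Y_L=\sum_{i=1}^R\mu_i\phi(y_i).$$

Within $N[v]$ we have $|\mu_i-\mu_v|\le2\epsilon\mu_v$, and always $|\Delta Y_L|\le3$. So for small $\epsilon$, (2) gives

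$$\mathbb E\,\Delta Y_L\le-c\mu_vA_v,\qquad\mathbb E(\Delta Y_L)^2\le C\mu_vA_v.\tag{3}$$

Thus $\mathbb Ee^{\theta\Delta Y_L}\le1$ for a small constant $\theta>0$.

Any other game involves no path agents except possibly 1 and 2, and so changes $Y_L$ by at most $\xi_L=2e^{\epsilon(2-L)}$. Therefore $e^{\theta(Y_L(t)-t\xi_L)}$ is a supermartingale, and

$$\mathbb P\Big(\max_{t\le1/\xi_L}Y_L(t)\ge Y_L(0)+R/10\Big)\le e^{\theta-\theta R/10}.\tag{4}$$

Let $\mathcal S=\{\sum_{i=1}^R\phi(y_i)\le0.8R\}$. For (i), take $L=\lfloor R/10\rfloor$. By Hoeffding's inequality, $Y_L(0)\le0.6R$ with probability at least $1-e^{-R/50}$. Since $\sum_i\phi(y_i)\le Y_L+L$, the claim follows from (4).

For (ii), take $L=L_0$, so that $1/\xi_L\ge N^4$. By (4), with probability $1-o(1)$ we have $Y_L\le0.9R$ for $N^4$ rounds. Summing the drift in (3) gives

$$\frac cN\sum_{t<N^4}\mathbb E\sum_{v=L_0}^RA_v(t)\le R+1.$$

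By Markov's inequality, with probability $1-o(1)$ there is then a time $t<N^4$ at which both $\sum_{v\ge L_0}\Pi_v\le1/N$ and $Y_L\le0.9R$.

Consider such a time. Since $|y_v-y_{v+1}|\le\Pi_v$, the values $y_{L_0},\dots,y_R$ lie within $1/N$ of one another. One of them has $\phi(y_i)\le0.92$, and hence $y_i\le0.96$. So all of them are at most $0.97$. It follows that $\Pi_v\ge0.03y_v$ for $v\ge L_0$, and $\sum_{v\ge L_0}y_v\le34/N$. ∎

**Lemma 3 (Trust can climb the levels).** *There is a constant $C_1$ such that from any state with $\sum_{i=L_0}^Ry_i\le1/2$, with probability at least $\exp(-C_1\sqrt\beta N)$, nobody defects after round $2N$.*

*Proof.* We give a script in three stages, and first bound the cost of the actions.

*Stage 1.* The path agents $L_0,L_0-1,\dots,1$ are focal in turn. Then we make a pass over the internal vertices in each layer of the tree, starting from the root. The focal agent contributes, and the other actions are free.

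No agent plays more than four games in this stage. Agents $L_0$ and $L_0+1$ start with belief at least $1/2$. Every other participant sees its predecessor contribute in a game of degree at most 3, and this happens before it is focal itself. From then until the end of the stage its belief is at least $\alpha(1-\alpha)^4/3$. The actions therefore cost at most $C(n+L_0)$.

*Stage 2.* We make one pass over the level-1 hosts. The feeders contribute, and the other actions are free. This costs at most $CJ$ per feeder. Every agent of $H$ and every host plays, and in each of its games it sees at least $J$ contributions from at most $6J$ other players. So it ends with belief at least $\alpha/6$. Now all $N$ beliefs are at least a positive constant, and at most $2N$ rounds have passed.

*Stage 3.* From now on everybody contributes forever. For $j=1,\dots,J-1$ in turn, we make $r_j$ passes over the level-$j$ hosts, where $r_j$ is the least integer with

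$$(1-\alpha)^{r_j}\le\min\{\sigma_{j+1},N\}^{-2}.$$

After that the focal agents are free.

In this stage each game multiplies the distrust of its players by $1-\alpha$. An agent with distrust $y$ thus incurs a total cost of at most $Cdy$ over any number of games of degree at most $d$.

For an agent of $H$ or a host, level 1 costs at most $CJ$. It enters level $j\ge2$ with distrust at most $\min\{\sigma_j,N\}^{-2}$, so that level costs at most $C$. It leaves level $J-1$ with distrust at most $N^{-2}$, so all later games together cost at most $C$. Its total is at most $CJ$.

A feeder also costs at most $CJ$. The other tree agents and the path agents $1,\dots,L_0+1$ cost at most $C$ each. The rest of the path costs at most $C$ in total. All actions together therefore cost at most $C(nJ+L_0)$.

It remains to bound the cost of the focal agents. The tree layers have sizes at most $1,2,4,\dots$, up to $n$, so Stages 1 and 2 cost at most $L_0\log N+C\sqrt{nN}$. In Stage 3 we have

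$$r_j\le C\min\{\log J+\tau_j,\ \log N\},\qquad\sqrt{h_j}\le\frac{\sqrt{n/J}}{\tau_j}+1.$$

Since $\sum_j1/\tau_j\le1$, these passes cost at most

$$\sum_j2r_j\sqrt{h_jN}\le C\sqrt{nJN}+CJ\sqrt N\log N.$$

As $nJ\le\beta N$, the whole script costs at most $C_1\sqrt\beta N$. ∎

*Proof of Proposition 1(a).* Choose $\beta$ with $C_1\sqrt\beta\le c_1/4$. By Lemmas 2(ii) and 3, Lemma 1 applies with $T=2N^4$ and $p=\frac12e^{-c_1N/4}$. Take $k=\lceil e^{c_1N/2}\rceil$ and use Lemma 2(i). ∎

### 3.3 Networks with a missing range of group sizes

For part (b) we first show that permanent defection is at most exponentially unlikely, whatever the network.

**Lemma 4 (Defection has linear cost).** *There is a constant $C_2$ such that on any connected graph, from any state in which some agent $r$ has $y_r\ge1/N$, with probability at least $e^{-C_2N}$ nobody contributes after round $3N^4$.*

*Proof.* Let $V_k$ be the set of agents at distance $k$ from $r$, and let $Q_k=V_{k-2}\cup\dots\cup V_{k+2}$. Our script gradually declares agents *active*. Active agents always defect, and inactive agents act freely. Initially only $r$ is active.

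Stage $k=0,1,\dots$ activates $V_{k+1}$. In this stage we prescribe the focal agent only in those rounds in which it falls in $Q_k$, so the prescribed draws are uniform on $Q_k$. We call these rounds *scheduled*. An unscheduled game involves only agents at distance at most $k-2$ from $r$, or only agents at distance at least $k+2$. After the last stage all rounds are unscheduled.

The stage has phases $b=N,N-1,\dots,1$. At the start of phase $b$, each vertex of $V_k$ has at most $b$ inactive neighbors. Choose a maximal set $E_b\subset V_k$ of vertices that have exactly $b$ inactive neighbors, no two of them sharing one. Make a pass over $E_b$, activate these neighbors, and make a second pass over $E_b$. By maximality, each vertex of $V_k$ now has at most $b-1$ inactive neighbors.

*Cost of the focal agents.* We have $\sum_bb|E_b|=|V_{k+1}|$ and $h\log(eq/h)\le bh+qe^{-b}$. So the passes of stage $k$ cost at most $2(|V_{k+1}|+|Q_k|)$, and all passes cost at most $12N$. There are at most $2N$ scheduled rounds.

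*Cost of the actions.* The two defections of $r$ in stage 0 cost $O(\log N)$. We claim that at every other defection by an active agent $i$, in a game of degree $d$, we have $dy_i\ge\alpha(1-\alpha)/2$.

Only first-pass games mix active and inactive players. A game among active players leaves each of them with distrust at least $\alpha$. Because of the second pass, all active agents therefore have distrust at least $\alpha$ after each nonempty phase.

In a first-pass game of phase $b$, a non-focal player sees at least one active player and at most $b$ inactive ones. It leaves with distrust at least $\alpha/(b+1)$. An agent is focal at most once in the pass, and then loses at most a factor $1-\alpha$. Scheduled games in phase $b$ have $d\ge b$, which proves the claim for them. Active players in unscheduled games take no part in the passes of the current stage, so they have distrust at least $\alpha$. The claim follows, and each of these defections costs at most $Cx_i^{d/M}$.

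Scheduled games with $d<M$ cost at most $C$ each. A scheduled game with $d\ge M$ costs at most $C$ times the sum of the beliefs of its active players. To bound these sums, consider

$$\Sigma=\sum_{i\text{ active}}x_i+\#\{\text{inactive agents}\}\in[0,N].$$

Activation does not increase $\Sigma$, and games without active players do not change it. A game with active players lowers $\Sigma$ by $\alpha$ times the sum of their beliefs, and raises it by at most $\alpha$ per inactive player. Each agent takes part in at most one such game while inactive. Hence the beliefs of active players, summed over all games, total at most $2N/\alpha$.

Finally, once an active agent has played an unscheduled game, it never sees a contribution again. Its unscheduled games thus cost at most $C\sum_{l\geq0}(1-\alpha)^{l/M}\le C$.

The script is therefore obeyed with probability at least $e^{-CN}$. The probability of waiting more than $N^3$ rounds for some scheduled round is at most $2Ne^{-N^2}$. Otherwise, if the script is obeyed, all agents are active by round $3N^4$. ∎

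We next show that distrust can survive for much longer than $e^{C_2N}$ rounds. Say that $W\subset V$ has the *gap* $(s,S)$, where $0\le s<S$, if no agent of $W$ belongs to a group of degree strictly between $s$ and $S$. Given such a set, put

$$a=S^{-3/4},\qquad b=S^{-2/3},\qquad B=S^{1/4},\qquad\Lambda=1+sB,$$

and define

$$\psi(y)=B\log\frac{\min\{b,\max\{a,y\}\}}{a},\qquad\Phi=\sum_{i\in V}\sqrt{y_i},\qquad\Psi=\Phi+\sum_{w\in W}\psi(y_w).$$

The function $\psi$ increases from 0 to $\psi_*=\frac1{12}B\log S$.

**Lemma 5 (Distrust leaks slowly across a gap).** *Suppose $W$ has the gap $(s,S)$, and $S$ exceeds a large constant. Then in every round*

$$\Delta\Psi\ge I-C(\Lambda+X),\qquad\text{where } I=\sum_{w\in W}\big(\Delta\psi(y_w)\big)_+,$$

*and $X\ge0$ satisfies $\mathbb P(X>t\mid\text{past})\le e^{-t}$ for all $t\geq0$.*

*Proof.* Condition on the state and on the focal agent, of degree $d$. Let $Z$ be the number of defectors, and let $Q$ be the total distrust, before the update, of the players who contribute.

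A player contributes with probability $\pi\le r^2$, where $r=e^{-dy_i/(2M)}$. Since

$$\frac\pi r+\frac{1-\pi}2\le r+\frac{1-r^2}2\le1,$$

independence gives $\mathbb E\big[e^{dQ/(2M)}2^{-Z}\big]\le1$. So $X=\big(dQ/(2M)-Z\log2\big)_+$ has the required tail, and

$$(d+1)Q\le4M(X+Z).\tag{5}$$

The rest of the proof is deterministic, and sums are over the players.

Since $o_i\le Z/d$ and $\sum o_i=Z$, we have $\sum\sqrt{o_i}\ge\sqrt{dZ}$. By concavity of the square root,

$$\Delta\Phi\ge\alpha\Big(\sqrt{dZ}-\sum\sqrt{y_i}\Big).$$

We bound the last sum in two ways. By Cauchy–Schwarz, (5) and $Z\le2d$,

$$\sum\sqrt{y_i}\le\sqrt{(d+1)(Z+Q)}\le\sqrt{(d+1+4M)Z}+\sqrt{4MX}\le\sqrt{dZ}+C(1+X).$$

Applying Cauchy–Schwarz to the contributors alone gives

$$\sum\sqrt{y_i}\le Z+\sqrt{(d+1)Q}\le C(1+X+Z).$$

Thus

$$\Delta\Phi\ge-C(1+X)\qquad\text{and}\qquad\Delta\Phi\ge\alpha\sqrt{dZ}-C(1+X+Z).\tag{6}$$

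Let $\nu$ be the number of agents $w\in W$ for which $\psi(y_w)$ decreases. Since $y_w'\ge(1-\alpha)y_w$,

$$\Delta\Psi\ge I+\Delta\Phi-CB\nu.$$

If $\nu=0$ or $d\le s$, then $\nu\le2s$, and the first bound in (6) finishes the proof.

Otherwise $d\ge S$, because of the gap. An agent counted by $\nu$ has $y_w>a$ and $y_w'<b$. The former gives $\nu\le Z+Q/a$. With (5) and $Sa=B$, this yields $B\nu\le C(BZ+X)$. The latter gives $\alpha(Z-1)/d<b$. As $bd\geq1$, we obtain $Z\le2bd/\alpha$, and so $\sqrt{dZ}\ge cS^{1/3}Z$. The second bound in (6) now gives

$$\Delta\Psi\ge I+\big(cS^{1/3}-CS^{1/4}\big)Z-C(1+X).$$

The coefficient of $Z$ is positive for large $S$. ∎

What leaks away is restored by large overlapping groups. Call $U\subset V$ *$(\delta,\eta)$-linked* if for all $u,u'\in U$, possibly equal, at least $\eta N$ vertices $v$ satisfy

$$|N[v]\cap N[u]|\ge\delta N\qquad\text{and}\qquad|N[v]\cap N[u']|\ge\delta N.$$

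Say that $W$ is *attached* to $U$ if there is an injection $u:W\to U$ with $w\in N[u(w)]$ for all $w\in W$. Every subset of $U$ is attached to $U$.

**Lemma 6 (A gap forces defection).** *There is a constant $C_3$ with the following property. Let $G$ be connected. Let $W$ be a set of $\omega N$ agents that has the gap $(s,S)$ and is attached to a $(\delta,\eta)$-linked set. If*

$$S\le N,\qquad\delta\ge S^{-1/4},\qquad\omega^3\eta\log S\ge C_3\big(s+S^{-1/4}\big),\tag{7}$$

*then $\mathbb P(\mathcal D)\ge1-e^{-\sqrt N}$.*

*Proof.* Put $\Psi_*=\psi_*|W|$. If $C_3$ is large, then (7) implies that $S$ is large, that $|W|\ge N^{0.9}$, and that $\Phi\le N\le\Psi_*/8$. Let $\mathcal S=\{\Psi\ge\Psi_*/4\}$. In any state of $\mathcal S$, at least $|W|/8$ agents $w\in W$ have $y_w>a\ge1/N$.

*Step 1: three rounds restore distrust.* Suppose $\Psi_*/4\le\Psi\le\Psi_*/2$. Then at least $|W|/3$ agents $w'\in W$ have $\psi(y_{w'})\le3\psi_*/4$. With probability at least $\omega^2\eta/24$, the next three focal agents are $u(w),v,u(w')$, where $y_w>a$, the agent $w'$ is as just described, and $v$ links $u(w)$ to $u(w')$ as in the definition. Condition on such a triple. All three games have degree at least $\delta N-1$, and $\delta\ge N^{-1/4}$.

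1. In the first game $w$ defects with probability at least $c$, because $a\delta N\ge1$. All members of $N[u(w)]$, including $w$, then have distrust at least $\alpha/N$.
2. In the second game, at least $\delta N$ players each defect with probability at least $c\delta$. Since $\delta^2N\ge\sqrt N$, with probability at least $1/2$ there are at least $c\delta^2N$ defections. All members of $N[v]$ then have distrust at least $c\delta^2$.
3. In the third game, at least $\delta N$ players each contribute with probability at most $e^{-c\delta^3N}\le e^{-cN^{1/4}}$. With probability at least $1/2$ they all defect, and then $y_{w'}\ge\alpha\delta/2\ge b$.

In this event $\psi(y_{w'})$ has risen to $\psi_*$. So with probability at least $p=c\omega^2\eta$, the quantities of Lemma 5 for these three rounds satisfy $I_1+I_2+I_3\ge\psi_*/4$.

*Step 2: the process stays in $\mathcal S$.* By Lemma 5, the change of $\Psi$ over any three rounds is at least $I_1+I_2+I_3-\Xi$, where $\Xi=C(3\Lambda+X_1+X_2+X_3)$. Let $\theta=c'p/\Lambda$, with the constant $c'$ so small that $\mathbb Ee^{\theta\Xi}\le1+p/2$ from every state. By (7),

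$$\frac{\theta\Psi_*}N=\theta\psi_*\omega\ge\frac{c\,\omega^3\eta\log S}{s+S^{-1/4}}\ge cC_3.$$

So for large $C_3$ we have $\theta\psi_*\ge4$ and $\theta\Psi_*/4\ge(C_2+2)N$.

When $\Psi_*/4\le\Psi\le\Psi_*/2$, Step 1 and $\Xi\ge0$ show that the three-round change satisfies

$$\mathbb Ee^{-\theta\Delta\Psi}\le1+p/2-p(1-e^{-1})\le1.$$

When $\Psi>\Psi_*/2$, the expectation of $e^{-\theta\Psi}$ grows by at most $e^{-\theta\Psi_*/2}$ in three rounds.

Observe the process every third round, and stop it when it is first seen outside $\mathcal S$. If $\Psi(0)\ge\Psi_*/2$, Markov's inequality shows that it stops within $j$ observations with probability at most

$$(j+1)e^{-\theta\Psi_*/4}\le(j+1)e^{-(C_2+2)N}.$$

Initially each $w$ has $y_w\ge b$ with probability at least $3/4$. By Hoeffding's inequality, $\Psi(0)\ge\Psi_*/2$ with probability at least $1-e^{-|W|/8}$.

*Step 3: absorption.* By Lemma 4, Lemma 1 applies to $\mathcal D$ with $T=3N^4$ and success probability $e^{-C_2N}$. Taking $k=\lceil Ne^{C_2N}\rceil$ gives

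$$1-\mathbb P(\mathcal D)\le e^{-|W|/8}+3e^{-N}\le e^{-\sqrt N}.\qquad∎$$

### 3.4 Finding the gap

*Proof of Proposition 1(b).* Let $\rho=J^{-1/16}$, $\delta=\rho^2/8$ and $\eta=\rho/2$. We first find a linked set by the standard method of dependent random choice (see [11]).

Call an ordered pair $(u,v)$ *bad* if $|N[u]\cap N[v]|<\delta N$. Let $U_0=N[z]$ for a uniformly random vertex $z$. The expected number of bad pairs in $U_0$ is at most $\delta N^2$. Since $G$ has at least $\rho N^2$ edges, $\mathbb E|U_0|^2\ge4\rho^2N^2$. So for some $z$,

$$|U_0|^2-8\,\#\{\text{bad pairs in }U_0\}\ge3\rho^2N^2.$$

Let $U$ consist of the vertices of $U_0$ with at most $|U_0|/4$ bad partners in $U_0$. Then $|U|\ge|U_0|/2\ge\rho N/2$. For any two vertices of $U$, at least half of $U_0$ is bad for neither. Thus $U$ is $(\delta,\eta)$-linked.

Put $K=\lfloor J/5\rfloor$, and note that $\delta\ge K^{-1/4}$ for large $N$.

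**Case 1.** For at least half of the vertices $u\in U$, every vertex in $N[u]$ has degree at least $K$.

These vertices form a set $W\subset U$ with the gap $(0,K)$ and $\omega\ge\rho/4$. Then

$$\omega^3\eta\log K\ge cJ^{-1/4}\log K\ge C_3K^{-1/4}$$

for large $N$, so Lemma 6 applies.

**Case 2.** For at least half of the vertices $u\in U$, some vertex in $N[u]$ has degree less than $K$.

Choose one such vertex for each such $u$. A chosen vertex belongs to at most $K$ groups. Hence the chosen vertices form a set $W_0$, attached to $U$, of size at least $\rho N/(4K)$.

Consider the $2K$ disjoint intervals

$$(\tau_j,\tau_{j+2}),\qquad j=J-3,\ J-5,\ \dots,\ J-1-4K.$$

For large $N$ their endpoints lie between $J$ and $N$. For each $w\in W_0$, at least $K$ of these intervals contain the degree of no group of $w$. So one interval $(s,S)$ is a gap for a set $W$ containing at least half of $W_0$.

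For this set, $\omega^3\eta\ge cJ^{-4}\ge cs^{-4}$, while $\log S=2^s\log2$. Since $s\ge J$, condition (7) holds for large $N$, and Lemma 6 applies. ∎

*Proof of Proposition 3.* Let $G$ be the graph of §3.2 with $H$ a clique, and let $j=J-3$. Obtain $G^-$ by deleting all edges at level-$j$ hosts, except those to the single level-$J$ host. The graph stays connected. Since $\sigma_j\le\sigma_{j+1}\le J(\log_2N)^2$, it loses at most $3\sigma_jh_j=O(n)$ edges.

The clique is $(n/N,n/N)$-linked. Let $W$ consist of its members whose level-$(j+1)$ block has full size, so that $|W|\ge n/2$. In $G^-$ this set has the gap $(s,S)=(3\sigma_{j-1},\sigma_{j+1})$.

Write $t=\tau_{j-1}\ge J$. Then $s\le3t^3$ and $\log S\ge2^t$, while $\omega,\eta,\delta\ge c/t$. So (7) holds for large $N$, and Lemma 6 applies to $G^-$. The claim for $G$ was proved in §3.2. ∎

## 4 Conclusion

### 4.1 Summary and discussion

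We have shown that the greatest edge density compatible with eventual contribution is $(\log^*N)^{-\Theta(1)}$. This gives a rigorous form to the observation in [1] that density works against trust. It also shows that the obstruction is extremely weak. With $O(\log^*n)$ additional agents per member, a clique of $n$ agents ends up providing a public good on which each of them holds a veto. At such densities the outcome can depend on a single level of intermediate group sizes.

These are asymptotic statements about the final outcome. Proposition 1(b) requires $\log^*N$ to be large, so it makes no prediction for populations of practical size. In Proposition 1(a), our bound on the time to consensus is exponential in $N$.

### 4.2 Future work

The exponents $2$ and $1/16$ in Corollary 2 do not match, and we have not determined the true one. Our construction also uses $m>2$, so that a path can store trust. Some condition of this kind is needed: if $F(x)\le x$, then total belief is a supermartingale and $\mathbb P(\mathcal C)\le1/2$ on every network. The case $F(x)=x^{1/m}$ with $1<m\le2$, in which only pairs favor contribution, remains open.

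## A Intuitive explanation of the iterated logarithm

This appendix is informal and is not used in the proofs.

An agent is willing to contribute in a group of size $S$ only if its distrust is about $1/S$ or less. Getting there takes about $\log S$ good experiences in smaller groups. In a dense network these must be collected quickly, because the next failed large game undoes them.

A lucky run of $\log S$ meetings of one group of size $s$ prepares $s$ agents at once. The cost per agent is small when $s$ is somewhat larger than $\log S$. The same reasoning then applies to groups of size $s$, and so on downwards. An agent who is to contribute in a group of size comparable to $N$ therefore needs to belong to about $\log^*N$ groups of different sizes.

Now consider the smallest group of a highly connected agent $u$. Its focal agent is a neighbor of $u$, so it also plays in the large group $N[u]$ and must be prepared for it. It therefore needs about $\log^*N$ groups of its own, and hence that many neighbors. But then the smallest group of $u$ already has about $\log^*N$ members, and starting trust in a group of that size costs a power of $\log^*N$ per agent. These two constraints correspond to the two cases in §3.4.

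Universal defection costs only a constant per agent. Trust can therefore be the likelier outcome only if the highly connected agents are outnumbered by a power of $\log^*N$.
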